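# A Converse to the Least Change Principle for Inexact Quasi-Newton Methods with Linear Update Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Least change secant updates give locally convergent inexact quasi-Newton methods. We prove the converse for linear rules, in which the correction is a linear function of the secant residual with coefficients determined by the step. The correction may have any rank, may mix the rows, and may depend discontinuously on the direction of the step.

We treat unsymmetric matrices with any sparsity pattern in which each row has at least three entries and any two rows together occupy at least four columns. A linear rule then has the convergence properties established by Eisenstat and Steihaug if and only if it is the least change update in some inner product norm. For full matrices of order at least four there are exactly three possibilities. The rule is least change in an inner product norm and is locally superlinear. Or it is least change in a degenerate quadratic seminorm, and is locally convergent but not superlinear. Or it breaks down on a linear system, from arbitrarily good starting data and with arbitrarily small positive forcing terms.

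## 1. Introduction

We study iterative methods for the equation

$$F(x)=0,\qquad F:\mathbf R^n\to\mathbf R^n, \tag{1.1}$$

when the Jacobian matrix has a prescribed sparsity pattern. Let $W_i\subset\mathbf R^n$ be the coordinate subspace of vectors permitted in row $i$, and let $\mathbf A$ be the space of matrices with these rows. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The symbol $\|\cdot\|$ denotes the Frobenius norm and the operator norm it induces on maps of $\mathbf A$. The assumptions on $F$ are:

A.1: $F$ is continuously differentiable in a ball about a zero $x^*$, and $F'(x)\in\mathbf A$ there;

A.2: $J=F'(x^*)$ is nonsingular;

A.3: $\omega(\delta)/\delta$ is integrable near $0$, where $\omega(\delta)=\sup\{\|F'(x)-J\|:|J(x-x^*)|\le\delta\}$.

We suppose that $\mathbf A$ contains a nonsingular matrix. Our main results also require

P.1: $\dim W_i\ge3$ for all $i$, and $\dim(W_i+W_j)\ge4$ for all $i\ne j$.

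For $n\ge4$ this includes full, pentadiagonal and periodic tridiagonal matrices. It also includes the five point stencil on a rectangular grid with at least two points in each direction.

The inexact quasi-Newton method of Eisenstat and Steihaug [5], with forcing terms $0\le\theta_k<1$, is the following.

> Given $x_0$ and $B_0\in\mathbf A$
>
> FOR $k=0,1,\dots$ WHILE $F(x_k)\neq0$ DO
>
> Take any $s_k$ with $|B_ks_k+F(x_k)|\le\theta_k|F(x_k)|$
>
> Put $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$
>
> Form $B_{k+1}\in\mathbf A$ with $B_{k+1}s_k=y_k$.

A sequence generated in this way is a *run*. A run *breaks down* if no acceptable step exists.

A *linear rule* is an update

$$B_+=B+L_s(y-Bs), \tag{1.2}$$

where for each $s\ne0$ the map $L_s:\mathbf As\to\mathbf A$ is linear, $(L_sr)s=r$, and $L_{cs}=L_s/c$ for $c>0$. Nothing else is assumed about the dependence on $s$, not even boundedness or measurability. The residual in one equation may be used to change every row.

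Let $Q\ge0$ be a quadratic form on $\mathbf A$. The rule is *least change for $Q$* if $B_+$ always minimizes $Q(\tilde B-B)$ over the matrices $\tilde B\in\mathbf A$ with $\tilde Bs=y$. Each positive definite $Q$ determines such a linear rule. The choice $Q=\|\cdot\|^2$ gives Broyden's update for full matrices and Schubert's update [14] for sparse ones.

We say that a rule has *property* $C(F,\theta)$ if for every $t\in(\theta,1)$ there is an $\varepsilon>0$ such that $|x_0-x^*|\le\varepsilon$, $\|B_0-J\|\le\varepsilon$ and $\theta_k\le\theta$ imply:

C.1: no run breaks down, and $|J(x_{k+1}-x^*)|\le t\,|J(x_k-x^*)|$;

C.2: $|y_k-B_ks_k|/|s_k|\to0$ on every infinite run.

Together these give Q-superlinear convergence when $\theta_k\to0$. Theorem 4.4 of [5] states that the least change rule in the Frobenius norm has property $C(F,\theta)$ for every $\theta<1$.

That theorem is one of many sufficient conditions. Broyden, Dennis and Moré [1] derived local convergence from bounded deterioration. Dennis and Schnabel [3] organized the known updates around the least change principle. Dennis and Walker [4] and Martínez [11] developed its convergence theory for general inner product norms; see also the survey [6]. Recent work gives explicit rates for particular updates [10, 12]. The necessary and sufficient conditions in [2] and [5, Section 3] concern a single convergent sequence, and do not say which formulas produce such sequences. We ask whether the least change principle is forced by convergence. We know of no published classification of the convergent rules of arbitrary rank.

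The closest earlier result is geometric. Kakutani [8] showed that a norm in dimension at least three is Euclidean if its subspaces are ranges of contractive projections. This fits the updating of a single row, but it does not apply to matrices. The secant subspaces form too thin a family, and a norm that makes the projections contractive need not be Euclidean, as the spectral norm shows for Broyden's update. We therefore construct the inner product from the rule itself. We transport matrices along slowly varying subspaces, an idea familiar from adiabatic theory [9], and average over the resulting compact group, as is done for holonomy groups.

In Section 2 we show that local convergence requires a stability property. In Section 3 we construct a quadratic form from a stable rule. Section 4 contains the converse of [5, Theorem 4.4] under P.1 and the classification for full matrices with $n\geq4$. In Section 5 we obtain a first order converse for nonlinear updates and show that the restrictions on $\mathbf A$ cannot simply be dropped.

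## 2. Local convergence and breakdown

Put

$$N_s=\{E\in\mathbf A:Es=0\},\qquad P_sE=E-L_s(Es). \tag{2.1}$$

Then $P_s$ is a projection onto $N_s$ whose kernel is the range of $L_s$. If $F(x)=Jx$, the errors $E_j=B_j-J$ satisfy

$$E_{j+1}=P_{s_j}E_j. \tag{2.2}$$

Inexactness allows us to prescribe the directions in (2.2).

**Lemma 2.1:** Let $F(x)=Jx$ with $J\in\mathbf A$ nonsingular, and let $0<\eta<1/4$. Suppose that a finite or infinite sequence (2.2), with unit vectors $s_j$, satisfies $|E_js_j|\le\eta|Js_j|$. Then there is a run with $B_j=J+E_j$, steps that are positive multiples of the $s_j$, relative residuals at most $4\eta$, and $x_0$ arbitrarily small. If the sequence ends with $E_k$, then $x_k$ can be made a positive multiple of any given $z\ne0$.

**Proof:** We choose points with $x_{j+1}-x_j=h_js_j$, $h_j>0$, and

$$|Jx_{j+1}|\le\eta h_j|Js_j|.$$

In the finite case, start with $x_k=z$ and work backwards, taking each $h_j$ large enough. In the infinite case, take $h_j|Js_j|=(\eta/2)^j$ and $x_j=-\sum_{l\ge j}h_ls_l$.

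The residual is $Jx_{j+1}+h_jE_js_j$, which has norm at most $2\eta h_j|Js_j|$. Also $|Jx_j|\ge\frac12h_j|Js_j|$. Multiplying all the points by a small positive number changes neither the relative residuals nor the matrices. Q.E.D.

**Lemma 2.2:** If $C(F,\theta)$ holds for one linear map $F(x)=Jx$, with $J\in\mathbf A$ nonsingular, and one $\theta\in(0,1)$, then the finite products of the $P_s$ are uniformly bounded.

**Proof:** Suppose not, and let $\rho=\theta/(4\|J^{-1}\|_2)$. Take a sequence (2.2) with large growth, cut it at its largest term and rescale. This gives $\|E_j\|\le\rho=\|E_k\|$ with $E_0$ arbitrarily small, so Lemma 2.1 applies with $\eta=\theta/4$.

The matrix $B_k$ is nonsingular, and $D=E_kB_k^{-1}$ satisfies

$$\|D\|_2\ge c\equiv\frac{\rho}{\sqrt n\,(\|J\|_2+\rho)}.$$

Choose the direction of $x_k$ so that $f=Jx_k$ satisfies $|Df|=\|D\|_2|f|$. Take the step whose residual is $r=\theta|f|\,Df/|Df|$. Then $Jx_{k+1}=Df+r-Dr$, and hence

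$$|Jx_{k+1}|\ge[\theta+(1-\theta)c]\,|Jx_k|.$$

This contradicts C.1 for $t$ close to $\theta$. Q.E.D.

To obtain an actual breakdown we need a weaker notion of boundedness, which involves only small corrections. Let $N$ be a subspace of $\mathbf A$. A linear map $T:N\to\mathbf A$ is *attainable* if for each $\delta>0$ there are $s_0,\dots,s_{k-1}$ such that, for all $E_0\in N$, the sequence (2.2) satisfies

$$\|E_{j+1}-E_j\|\le\delta\|E_0\|\quad(0\le j<k),\qquad \|E_k-TE_0\|\le\delta\|E_0\|. \tag{2.3}$$

The rule is *stable* if one constant bounds the norms of all the $P_s$ and of all attainable maps. A rule with bounded products is stable.

The next theorem uses a second condition on the pattern.

P.2: Every permitted position is occupied by some permutation matrix in $\mathbf A$.

This holds for the full pattern, and for every symmetric pattern that contains the diagonal.

**Theorem 2.3:** Assume P.2 and suppose that the rule is not stable. Then there is a nonsingular $J\in\mathbf A$ with the following property. For all $\theta\in(0,1)$ and $\varepsilon>0$, some run on $F(x)=Jx$ with $\theta_k=\theta$, $|x_0|\le\varepsilon$ and $\|B_0-J\|\le\varepsilon$ breaks down.

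**Proof:** For each integer $l\ge1$ there is a finite sequence (2.2), with unit vectors $s_j$, such that

$$\|E_0\|\le1/l,\qquad |E_js_j|\le1/l\quad(j<k),\qquad\|E_k\|=1.$$

If the $P_s$ are unbounded, one step suffices. Otherwise apply (2.3), with $\delta=1$, to an attainable map of large norm, and use $E_js_j=(E_j-E_{j+1})s_j$.

Call the last matrix $\hat E_l$. Along a subsequence, $\hat E_l\to\hat E$, and some entry $\hat E_{pq}$ is nonzero. Take a permutation matrix in $\mathbf A$ that occupies $(p,q)$, and obtain $J$ by multiplying its other entries by $M$. As $M\to\infty$,

$$M^{1-n}\det(J+\tau\hat E)\to\pm(1+\tau\hat E_{pq}).$$

Fix $M$ so large that the determinant has opposite signs at $\tau=0$ and at $\tau_0=-2/\hat E_{pq}$. For large $l$ in the subsequence there is then a $\tau_l$, strictly between $0$ and $\tau_0$, for which $J+\tau_l\hat E_l$ is singular.

Multiply the $l$-th sequence by $\tau_l$. Apply Lemma 2.1 with $\eta=|\tau_0|\,\|J^{-1}\|_2/l$ and with $Jz$ orthogonal to the range of the singular matrix. For large $l$ the run meets the given tolerances. At its end, $|B_ks+F(x_k)|\ge|F(x_k)|>0$ for every $s$. Q.E.D.

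Exact singularity is not essential to this failure. If $\tau_l$ is replaced by a nearby $\tau$, the same points $x_0,\dots,x_k$ form a run. Every acceptable next step then has length at least $(1-\theta)|F(x_k)|/|\tau-\tau_l|$.

## 3. Construction of the Quadratic Form

Throughout this section P.1 holds and the rule is stable.

Let $s^{(i)}$ be the orthogonal projection of $s$ onto $W_i$. Row $i$ is *active* for $s$ if $s^{(i)}\neq0$, and $s$ is *regular* if every row is active. We often use the fact that a real vector space is not a finite union of proper subspaces. Since $\dim W_i\ge3$, it shows that any two vectors are orthogonal to a common regular vector.

A quadratic form $Q\ge0$ on $\mathbf A$ is *proper* if it is positive definite on $N_s$ for every regular $s$. We shall show that the rule is least change for a proper form.

Let $\mathcal P$ be the closure of $\{P_s\}$, which is a compact set of projections. A bijection between two subspaces is *reversible* if it and its inverse are attainable.

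**Lemma 3.1:**

(a) Compositions of attainable maps, and limits of attainable maps on a fixed subspace, are attainable.

(b) If $T:N\to N$ is attainable, then $|\det T|\le1$. If equality holds, $T$ is reversible.

(c) Let $a\downarrow0$ along a sequence. Let $M_a:N\to N$ be a composition of a fixed number of factors, each attainable or in $\mathcal P$, whose partial compositions all equal $I+O(a)$ on $N$. If $M_a=I+a^pY+o(a^p)$ with $p\in\{1,2\}$, then $\exp(\tau Y)$ is attainable for every $\tau\ge0$.

**Proof:** The statement about limits follows from (2.3). In a finite composition, replace each attainable factor by a product as in (2.3), and each factor in $\mathcal P$ by a nearby $P_s$. Make these choices from the last factor to the first. Each error is then propagated only by finitely many linear maps that are already fixed, so it can be made as small as we wish. This proves (a).

In (c), the powers $M_a^j$ with $j\le\tau/a^p$ are uniformly bounded, and the last of them tends to $\exp(\tau Y)$. After the same replacement, every single projection moves the image of $E_0$ by $O(a)\|E_0\|$. This proves (c).

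In (b), the powers of $T$ are attainable and therefore bounded, so $|\det T|\le1$. If $|\det T|=1$, some subsequence $T^{k_l}$ has a nonsingular limit. Then $T^{k_{l+1}-k_l-1}\to T^{-1}$, and $T^{-1}$ is attainable by (a). Q.E.D.

Let $\mathcal N$ be the closure of $\{N_s:s\text{ regular}\}$ in the Grassmannian of subspaces of $\mathbf A$ of codimension $n$. By compactness, every member of $\mathcal N$ is the range of a member of $\mathcal P$. The next lemma is the reason why no continuity of the rule is needed.

**Lemma 3.2:** Let $N(\tau)$, $0\le\tau\le1$, be a smooth curve of subspaces belonging to $\mathcal N$. For each $a\in(0,1]$ there is a reversible map $T_a:N(0)\to N(a)$ that fixes every matrix common to all the $N(\tau)$. Moreover $T_a=I+O(a)$.

**Proof:** Choose linear isometries $U(\tau)$ from a fixed Euclidean space onto $N(\tau)$, smooth in $\tau$. Let $h=a/k$, and let the subscript $j$ denote evaluation at $jh$. Choose any $P_j\in\mathcal P$ with range $N_j$, and consider

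$$T=P_k\cdots P_1|_{N(0)},\qquad S=P_0\cdots P_{k-1}|_{N(a)}.$$

The $P_j$ are uniformly bounded, and neighboring subspaces are at distance $O(h)$. Each factor therefore moves its argument by $O(h)$ times the norm of that argument. It follows that all partial products are bounded and that $T=I+O(a)$, uniformly in $k$.

In the frames $U$, the restriction of $P_j$ to $N_{j\mp1}$ has the matrix

$$U_j^TP_jU_{j\mp1}=I\mp h\,U_j^TP_jU_j'+O(h^2).$$

The numbers $\alpha_j=\operatorname{tr}(U_j^TP_jU_j')$ are bounded. However irregular they may be, they cancel:

$$\log\det(ST)=-h\sum_{j=1}^{k}\alpha_j+h\sum_{j=0}^{k-1}\alpha_j+O(h)=O(h). \tag{3.1}$$

Let $k\to\infty$ along a subsequence on which $T\to T_a$ and $S\to S_a$. Both limits are attainable, and $\det(S_aT_a)=1$. By Lemma 3.1, $T_a^{-1}=(S_aT_a)^{-1}S_a$ is attainable. A matrix that lies in every $N(\tau)$ is fixed by every factor, and hence by $T_a$. Q.E.D.

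We need the following members of $\mathcal N$. For $\sigma\in\mathbf R^n$ and regular $e$, put

$$N(\sigma,e)=\lim_{\tau\to0}N_{\sigma+\tau e}.$$

A matrix in $\mathbf A$ belongs to $N(\sigma,e)$ when the rows active for $\sigma$ are orthogonal to $\sigma$ and the remaining rows are orthogonal to $e$. Thus $E\sigma=0$ on $N(\sigma,e)$, and $N(\sigma,e)=N_\sigma$ when $\sigma$ is regular.

Suppose that $s(\tau)$ is affine in $\tau$ and regular for some $\tau$. Each $s(\tau)^{(i)}$ either never vanishes, or vanishes once and otherwise spans a fixed line. So $N_{s(\tau)}$, taken at the regular values, extends to a smooth curve in $\mathcal N$. The same holds for $N(\sigma,s(\tau))$. We always mean these extended curves.

Fix a regular $s_*$. The reversible maps of $N_{s_*}$ onto itself form a compact group. Averaging $\|\cdot\|^2$ over this group gives an invariant positive definite quadratic form on $N_{s_*}$.

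Every $N=N(\sigma,e)$ is joined to $N_{s_*}$ by the curves given by the segments from $\sigma$ to $e$ and from $e$ to $s_*$. By Lemma 3.2 there is a reversible map from $N_{s_*}$ to $N$, and it carries the invariant form to a positive definite form $q_N$. By invariance, $q_N$ does not depend on the reversible map chosen. Consequently *every reversible map between these subspaces is an isometry for the forms $q_N$*.

**Lemma 3.3:** There is a quadratic form $Q$ on $\mathbf A$ whose restriction to each $N=N(\sigma,e)$ is $q_N$.

**Proof:** Let $E$ have at most two nonzero rows, and fix a regular $e'$ with $Ee'=0$. If $E\in N(\sigma,e)$, the curves

$$N(\sigma,(1-\tau)e+\tau e')\quad\text{and}\quad N_{(1-\tau)\sigma+\tau e'}$$

join $N(\sigma,e)$ to $N_{e'}$ through subspaces containing $E$. The isometries of Lemma 3.2 fix $E$. Hence $q_N(E)$ has the same value for all $N=N(\sigma,e)$ that contain $E$. Call this value $q(E)$.

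Write $[w]_i$ for the matrix with $w\in W_i$ in row $i$ and zeros elsewhere. For $i\ne j$ put

$$Q_i(w)=q([w]_i),\qquad \beta_{ij}(w,w')=q([w]_i+[w']_j)-Q_i(w)-Q_j(w').$$

Any two vectors of $W_i$ are orthogonal to a regular vector, so $Q_i$ is a positive definite quadratic form on every plane in $W_i$. Thus $Q_i^{1/2}$ is a norm satisfying the parallelogram law. By the theorem of Jordan and von Neumann [7], $Q_i$ is a quadratic form.

Now let $w_1,w_2\in W_i$ and $w'\in W_j$. By P.1 there is a nonzero $\sigma\in W_i+W_j$ orthogonal to all three. At least one of the rows $i,j$ is active for $\sigma$. If the other is inactive, choose a regular $e$ orthogonal to the one or two given vectors belonging to that row. If both are active, choose any regular $e$. Then $N(\sigma,e)$ contains $[w_1]_i$, $[w_2]_i$ and $[w']_j$. So $\beta_{ij}(\cdot,w')$ is linear on the span of $w_1,w_2$, and hence on $W_i$. By symmetry, $\beta_{ij}$ is bilinear.

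For a matrix $E$ with rows $w_i$, define

$$Q(E)=\sum_iQ_i(w_i)+\sum_{i<j}\beta_{ij}(w_i,w_j).$$

If $E\in N=N(\sigma,e)$, then each $[w_i]_i$ is in $N$. Expanding $q_N(\sum_i[w_i]_i)$ gives $Q(E)=q_N(E)$. Q.E.D.

Let $b$ be the symmetric bilinear form with $b(E,E)=Q(E)$.

**Lemma 3.4:** For every $\sigma\ne0$, $E\in N_\sigma$ and $r\in\mathbf A\sigma$, we have $b(E,L_\sigma r)=0$.

**Proof:** The argument is applied twice: first to all regular $\sigma$, and then to the others. Let $e$ be regular and put $N=N(\sigma,e)$. There is a projection $R\in\mathcal P$ onto $N$ such that

$$b(E,RX)=b(E,X)\qquad(E\in N,\ X\in N_\sigma). \tag{3.2}$$

For regular $\sigma$, take $R=P_\sigma$, which fixes $N_\sigma$. Otherwise take a limit point of $P_{\sigma+\tau e}$ as $\tau\downarrow0$. The regular case shows that these projections are self-adjoint for $b$, so their limit satisfies (3.2).

Lemma 3.2 gives reversible maps $T_a^\pm:N\to N_{\sigma\pm ae}$ for small $a>0$. Along a sequence $a\downarrow0$ we have $T_a^\pm=I+aX_\pm+o(a)$. For $E\in N$,

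$$(T_a^\pm E)(\sigma\pm ae)=0,\qquad Q(T_a^\pm E)=Q(E).$$

The first order terms give

$$(X_\pm E)\sigma=\mp Ee,\qquad b(E,X_\pm E)=0. \tag{3.3}$$

On $N$ we have $RP_\sigma T_a^\pm=I+aY_\pm+o(a)$, where $Y_\pm=RP_\sigma X_\pm$. By (2.1), (3.2) and (3.3),

$$b(E,Y_\pm E)=\pm\,b(E,L_\sigma(Ee)). \tag{3.4}$$

Lemma 3.1(c) shows that $\exp(\tau Y_\pm)$ is attainable for $\tau\geq0$. By Lemma 3.1(b), $\operatorname{tr}Y_\pm\le0$. Summing (3.4) over a $b$-orthonormal basis of $N$ shows that the two traces are opposite, so both vanish. Therefore $\exp(\tau Y_+)$ has determinant one, is reversible, and preserves $Q$. Differentiating at $\tau=0$ gives

$$b(E,L_\sigma(Ee))=0\qquad(e\text{ regular},\ E\in N(\sigma,e)). \tag{3.5}$$

Fix an active row $i$, let $u_i$ be the $i$-th coordinate vector, and put $c(E)=b(E,L_\sigma u_i)$. Such $u_i$ span $\mathbf A\sigma$, so it suffices to show that $c$ vanishes on each nonzero $[w]_j\in N_\sigma$.

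If $j=i$, apply (3.5) to $[w]_i$ and a regular $e$ with $w^Te\ne0$.

If $j\ne i$, choose $w'\in W_i\cap\sigma^\perp$ independent of $w$. This is possible because that space has dimension at least two. Choose a regular $e$ with $w^Te=0$ and $w'^Te\ne0$. Then $E=[w]_j+[w']_i$ lies in $N(\sigma,e)$, and $Ee$ is a nonzero multiple of $u_i$. By (3.5), $c(E)=0$. Since $c([w']_i)=0$, we obtain $c([w]_j)=0$. Q.E.D.

**Theorem 3.5:** Assume P.1. Every stable linear rule is least change for a proper quadratic form.

**Proof:** The form $Q$ of Lemma 3.3 is positive definite on $N_s$ for regular $s$. We show that $Q\ge0$ on $\mathbf A$.

For regular $s$, Lemma 3.4 says that $P_s$ is the $b$-orthogonal projection onto $N_s$. It is therefore continuous in $s$, and so is $L_s$, since $L_s(Es)=E-P_sE$. Choose $\sigma,d$ with $\sigma^{(i)}$ and $d^{(i)}$ independent for every $i$. Put $s=\sigma+ad$ and $M_a=P_\sigma P_s|_{N_\sigma}$. For $E,E'\in N_\sigma$,

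$$b(E,M_aE')=b(E,E')-a^2\,b(L_s(Ed),L_s(E'd)).$$

Thus $M_a=I+a^2Y+o(a^2)$, where $Y$ is self-adjoint on $N_\sigma$ and $b(E,YE)=-Q(L_\sigma(Ed))$. Also $P_s=I+O(a)$ on $N_\sigma$. By Lemma 3.1(c) and stability, $\exp(\tau Y)$ is bounded for $\tau\ge0$. So $Y$ has no positive eigenvalue, and $Q(L_\sigma(Ed))\ge0$.

As $E$ ranges over $N_\sigma$, the vector $Ed$ ranges over $\mathbf R^n$. Hence $Q\ge0$ on the range of $L_\sigma$. The space $\mathbf A$ is the $b$-orthogonal sum of this range and $N_\sigma$, so $Q\ge0$.

Finally, for any $s\neq0$, a correction that satisfies the secant equation has the form $L_sr+E$, with $r=y-Bs$ and $E\in N_s$. By Lemma 3.4,

$$Q(L_sr+E)=Q(L_sr)+Q(E)\ge Q(L_sr).$$

Q.E.D.

## 4. Characterization of Convergent Rules

We first record the sufficient conditions. They follow by the arguments of [4, 5].

**Lemma 4.1:** Let $F$ satisfy A.1 to A.3 and let $0\le\theta<1$. If the products of the $P_s$ are bounded, then part C.1 of $C(F,\theta)$ holds. If the rule is least change for a positive definite $Q$, then both parts hold.

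**Proof:** Let $E_k=B_k-J$, $P=P_{s_k}$ and $D_k=\int_0^1F'(x_k+\tau s_k)\,d\tau-J$. Then

$$E_{k+1}=PE_k+(I-P)D_k,\qquad \|D_k\|\le m_k\equiv\max_{j=k,k+1}\omega(|J(x_j-x^*)|).$$

Following Rota and Strang [13], let $\nu(E)$ be the supremum of $\|TE\|$ over all finite products $T$ of the $P_s$, including the empty product. This is a norm in which every $P_s$ is a contraction. Hence $\nu(E_{k+1})\le\nu(E_k)+\alpha m_k$ for a constant $\alpha$. Theorem 2.2 of [5], with $B_*=J$, states that such a bounded deterioration inequality implies C.1.

If the rule is least change for a definite $Q$, the $P_s$ are orthogonal projections for $Q$. Their products are bounded, and

$$Q(E_{k+1})\le Q(E_k)-Q((I-P)E_k)+Q(D_k).$$

Linear convergence and A.3 give $\sum m_k<\infty$. Therefore $D_k\to0$ and $(I-P_{s_k})E_k\to0$. Since $y_k-B_ks_k=[D_k-(I-P_{s_k})E_k]s_k$, C.2 follows. Q.E.D.

We can now prove the converse of [5, Theorem 4.4].

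**Theorem 4.2:** Assume P.1. For a linear rule the following are equivalent.

(a) The rule is least change for a positive definite quadratic form on $\mathbf A$.

(b) $C(F,\theta)$ holds for every $F$ satisfying A.1 to A.3 and every $\theta\in[0,1)$.

(c) $C(F,\theta)$ holds for one map $F(x)=Jx$, with $J\in\mathbf A$ nonsingular, and one $\theta\in(0,1)$.

If P.2 also holds and the rule is not least change for any proper form, then the breakdown described in Theorem 2.3 occurs.

**Proof:** Lemma 4.1 shows that (a) implies (b), and (b) clearly implies (c). The last assertion follows from Theorems 2.3 and 3.5.

Assume (c). By Lemma 2.2 and Theorem 3.5, the rule is least change for a proper $Q$. Suppose that $Q(Z)=0$ for some $Z\ne0$. For regular $s$ we have $Zs\ne0$, because $Q$ is definite on $N_s$. We also have $P_sZ=0$, because $Q(P_sZ)\le Q(Z)$.

Choose unit vectors $s,s'$ whose projections onto each $W_i$ are independent. Solving row by row, we find $E\in\mathbf A$ with $Es=0$ and $(E+Z)s'=0$. Then

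$$P_{s'}E=E+Z,\qquad P_s(E+Z)=E. \tag{4.1}$$

For small $\tau>0$, Lemma 2.1 gives an infinite run, starting arbitrarily near $(0,J)$, whose errors alternate between $\tau E$ and $\tau(E+Z)$. The quotients in C.2 alternate between the positive numbers $\tau|Zs'|$ and $\tau|Zs|$. This contradicts (c), so $Q$ is definite. Q.E.D.

For full matrices the behavior of the iterates alone classifies the rules. Here every nonzero vector is regular, and a form $Q\geq0$ is proper exactly when it is positive on all nonzero singular matrices.

**Theorem 4.3:** Let $\mathbf A=\mathbf R^{n\times n}$ with $n\ge4$. Every linear rule belongs to exactly one of the following classes.

(i) The rule is least change for a positive definite form. For every $F$ satisfying A.1 to A.3, the method is locally convergent when $\theta_k\le\theta<1$, and Q-superlinearly so when also $\theta_k\to0$.

(ii) The rule is least change for a proper form that is not definite. Local convergence holds as in (i). However, there is a linear $F$ on which the method with $\theta_k=0$ converges only linearly from some starting data arbitrarily near $(x^*,J)$.

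(iii) The rule is not least change for any proper form. There is a linear $F$ on which, for every constant forcing term $\theta\in(0,1)$, some runs starting arbitrarily near $(x^*,J)$ break down.

**Proof:** The conclusions in (i) and (iii) follow from Theorem 4.2. The three kinds of behavior exclude one another, so it remains to prove the conclusion in (ii).

By compactness, $Q\ge c\|\cdot\|^2$ on the singular matrices for some $c>0$. Every $P_s$ maps into the singular matrices and does not increase $Q$. The products are therefore bounded, and Lemma 4.1 gives C.1.

Let $Z\ne0$ satisfy $Q(Z)=0$. Then $Z$ is nonsingular. Let $S$ be the permutation matrix that exchanges $u_1$ and $u_2$, and put $J=ZS$ and $F(x)=Jx$. For small $\tau>0$ define

$$s=u_1,\qquad s'=u_2+\tau u_1,\qquad E=-Zs'u_2^T,$$

$$B=J+\tau E,\qquad B'=J+\tau(E+Z).$$

Both matrices tend to $J$ as $\tau\to0$. Since $Es=0$ and $(E+Z)s'=0$, the relations (4.1) hold for all nonzero multiples of $s$ and $s'$. Direct calculation gives

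$$Bs'=(1-\tau^2)Zs,\qquad B's=Zs'.$$

Start with $B_0=B$ and $F(x_0)=-h(1-\tau^2)Zs$, where $h\ne0$ is small. The exact step is $hs'$, and it gives $F(x_1)=h\tau Zs'$ and $B_1=B'$. The next exact step is $-h\tau s$, and it gives $F(x_2)=h\tau^2Zs$ and $B_2=B$. By induction,

$$x_{k+2}=-\frac{\tau^2}{1-\tau^2}\,x_k\ne0,$$

so the convergence is linear and not superlinear. Q.E.D.

Class (ii) is not empty. The form $Q(E)=\|E\|^2-(\operatorname{tr}E)^2/n$ vanishes only on multiples of $I$. Its least change rule is

$$B_+=B+\gamma I+\frac{(r-\gamma s)s^T}{s^Ts},\qquad r=y-Bs,\quad\gamma=\frac{s^Tr}{s^Ts}.$$

A linear rule contains arbitrary functions of the direction of $s$, whereas a quadratic form has finitely many coefficients. In particular, one cannot alter a convergent formula on part of the sphere of directions, as the following makes precise.

**Corollary 4.4:** Assume P.1. If two linear rules satisfy Theorem 4.2(c) and agree on a nonempty open set of steps, then they agree at every regular step.

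**Proof:** For regular $s$, the matrix $L_sr$ minimizes a positive definite quadratic form subject to the full rank constraint $Xs=r$. It is therefore a rational function of $s$. Q.E.D.

## 5. Applications: Nonlinear Updates and Other Structures

Some updates, such as Broyden's second update, are nonlinear in $B$ and $y$. Let $B_+=U(B,s,y)\in\mathbf A$ be defined, for each $s\ne0$, for $(B,y)\in\mathbf A\times\mathbf As$ near $(J,Js)$. Assume that

$$U(B,s,y)s=y,\qquad U(B,s,Bs)=B,\qquad U(B,cs,cy)=U(B,s,y)\quad(c>0). \tag{5.1}$$

For $F(x)=Jx$ we have $\omega=0$. Bounded deterioration then yields a constant $K$ such that, for each finite sequence of steps and all $B_0$ sufficiently near $J$,

$$\|B_k-J\|\le K\|B_0-J\|,\qquad\text{where }B_{j+1}=U(B_j,s_j,Js_j). \tag{5.2}$$

**Theorem 5.1:** Assume P.1, (5.1) and (5.2). Suppose that, for each fixed $s$, $U$ is differentiable in $(B,y)$ at $(J,Js)$. Then there is a proper form $Q_J$, independent of $s$, such that for each $s$

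$$U(B,s,y)=B+L_s(y-Bs)+o(\|B-J\|+|y-Js|),$$

where $L$ is a least change rule for $Q_J$.

**Proof:** Let $L_s$ be the derivative with respect to $y$ at $(J,Js)$. The first and third identities in (5.1) show that $L$ is a linear rule. The second shows that the derivative with respect to $B$ is $P_s$, which gives the expansion. By the chain rule and (5.2), every finite product of the $P_s$ has norm at most $K$. Now apply Theorem 3.5. Q.E.D.

If the hypotheses hold at every matrix of an open set, we may take $J=B$. To first order in the secant residual, the update is then an iteratively rescaled least change update whose seminorm depends only on the current matrix.

Two examples show that restrictions on $\mathbf A$ are needed.

**Example 5.2:** Theorem 4.2 fails whenever some row has exactly two entries, as it does for tridiagonal matrices. Suppose that row $i$ occupies columns $1$ and $2$. When this row is active, add to it

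$$r_i\,v,\qquad v=\frac{(s_1^3,s_2^3)}{s_1^4+s_2^4},$$

and use Schubert's update in the other rows.

On a linear problem, the new error $w_+$ in this row is a multiple of $p=(-s_2,s_1)$. The gradient of $\|\cdot\|_4^4$ at $w_+$ is orthogonal to $v$. So $w_+$ minimizes the $\ell^4$ norm on the line $w+\mathbf Rv$ through the old error $w$. The products are therefore bounded. Along a run the $\ell^4$ norms decrease to a limit, and uniform convexity gives $w_+-w\to0$. The same holds in the other rows with the Euclidean norm. Hence Theorem 4.2(c) holds.

If the rule were least change for a definite form, a positive definite matrix $G$ of order two would satisfy $p^TGv=0$ for all $s$. That is,

$$-G_{11}s_1^3s_2+G_{12}(s_1^4-s_2^4)+G_{22}s_1s_2^3\equiv0,$$

which forces $G=0$.

**Example 5.3:** Theorem 3.5 fails if $\mathbf A$ is replaced by the space of symmetric matrices. For $|s|=1$ put $\Pi=I-ss^T$. Choose any symmetric $\Gamma_s$ with $\Gamma_ss=0$ and trace norm $\|\Gamma_s\|_1\le1$. The projections

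$$P_sE=\Pi E\Pi-(s^TEs)\Gamma_s$$

define a symmetric linear rule. They are contractions in the trace norm, by the pinching inequality $\|\Pi E\Pi\|_1+|s^TEs|\le\|E\|_1$. But $\Gamma_s$ may be discontinuous in $s$, whereas the least change rule of a form that is definite on every $N_s$ is continuous.

Two questions remain open here. We have not treated patterns in which two rows occupy the same three columns, which includes full matrices of order three. Also, the breakdown in Theorem 4.3(iii) uses positive forcing terms, although they may be arbitrarily small. We do not know whether every rule in that class also fails with exact steps.
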